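# An Exact Trade-Off Between Neurons and Conditioning for Elliptic Solutions Approximated by a Fixed Hidden Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixing the hidden parameters of a neural network turns training into a linear problem, which is often severely ill-conditioned. This paper determines how much accuracy depends on that ill-conditioning when the target obeys a governing equation. The targets are the $H^\alpha$ solutions of $\operatorname{div}(A\nabla f)=0$, with $A$ smooth, symmetric and positive definite, on a convex polytope in $d\ge2$ dimensions. The error is measured in $H^\nu$, for integers $\alpha\ge 2$ and $0\le\nu<\alpha$. The network has one hidden layer of at most $n$ hyperbolic tangent neurons, chosen independently of the target, whose Gram matrix has condition number at most $\kappa$. For every $\kappa$ above a fixed power of $n$, the best worst-case error is shown to have the exact order

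$$(n\ln\kappa)^{-(\alpha-\nu)/d}+n^{-(\alpha-\nu)/(d-1)} .$$

Thus neurons and digits of conditioning act only through their product, until the limit imposed by the dimension of the boundary is reached. The lower estimate, expressed through the size of the output weights, holds for arbitrary bounded ridge functions and for random hidden layers. Hidden parameters trained on the target are not considered.

## Nomenclature

| | |
|---|---|
| $a$, $\lvert a\rvert$ | output weights and their Euclidean norm |
| $C,\ c$ | positive constants depending only on $\Omega, A,\alpha,\nu$ |
| $f,\ f_a$ | target function and network response |
| $L$ | logarithm of the bound on the output weights |
| $M$ | resolved frequency |
| $n$ | number of hidden neurons |
| $\mathcal U$ | class of solutions |
| $X=(x,z)$ | point of $\mathbf R^d$, with $x$ tangential and $z$ normal to a face |
| $\kappa$ | bound on the condition number |
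| $\varphi_j$ | response of the $j$-th neuron |
| $\Omega$ | interior of a bounded convex polytope |

## 1. Introduction

Feed-forward networks with a fixed hidden layer are widely used as trial spaces for the equations of mechanics. The response of such a network is

$$f_a(X)=\sum_{j=1}^n a_j\varphi_j(X),\qquad \varphi_j(X)=\tanh(\omega_j\cdot X+b_j). \tag{1}$$

The parameters $\omega_j,b_j$ are prescribed or drawn at random, and only $a$ is computed.

Meade and Zeldin [1] proposed constraints on the hidden parameters as a remedy for the ill-conditioning of training [2]. They assembled local bases from transfer functions and met a conflict. Their stable hyperbolic tangent scheme converges at first order only, while their nearly optimal scheme has degenerating Riesz bounds. They named the use of governing equations as the next step.

Optimal Sobolev rates are known for prescribed analytic neurons [3, 4], and severe ill-conditioning is observed when such spaces are applied to differential equations [5]. Liu, Mao and Xu [6] found sharp condition numbers for quasi-uniform ReLU$^k$ neurons on the sphere. Bi and Deng [7] estimated them for a particular family of Gaussian and tanh-difference neurons. These estimates, like Schaback's uncertainty relation for radial bases [8], concern a specified kind of basis. They do not give the best accuracy compatible with a given condition number.

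On a full Sobolev ball, no $n$-dimensional space improves on the order $n^{-(\alpha-\nu)/d}$, however it is conditioned. Solutions of elliptic equations form a smaller class, because they are rough only near the boundary. Adaptive local bases profit from this fact [9], but a neuron in Eq. (1) extends across the whole domain.

The two closest earlier results indicate that cancellation among such functions is both useful and costly. Oskolkov [10] showed that coalescing directions improve the ridge approximation of harmonic functions in a disk, with profiles adapted to the target and no bound on their size. Parolin, Huybrechs and Moiola [11] showed that propagating plane waves need exponentially large coefficients to represent evanescent Helmholtz solutions.

The purpose here is to find the exact rate of exchange. Throughout, $d\ge2$, the domain $\Omega$ is the interior of a bounded convex polytope, and $A$ is a smooth field of symmetric positive definite matrices on $\mathbf R^d$. For integers $\alpha\ge2$ and $0\le\nu<\alpha$, let

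$$\mathcal U=\{f:\ \operatorname{div}(A\nabla f)=0\text{ in }\Omega,\ \ \|f\|_{H^\alpha(\Omega)}\le1\}. \tag{2}$$

It will be proved that the best worst-case $H^\nu$ error on $\mathcal U$, over all fixed hidden layers with at most $n$ neurons and condition number at most $\kappa$, has the order

$$(n\ln\kappa)^{-(\alpha-\nu)/d}+n^{-(\alpha-\nu)/(d-1)}, \tag{3}$$

provided that $\kappa$ exceeds a fixed power of $n$. There is no logarithmic gap between the upper and lower estimates.

Section 2 will assemble damped waves from neurons. Section 3 will decompose solutions into boundary layers and define the measure of stability. Section 4 will give the upper and lower estimates, and Section 5 will combine them. Examples and conclusions follow in Sections 6 and 7. The proofs are collected in the Appendix.

## 2. Feed-Forward Neural Networks and Damped Waves

Equally spaced shifts of the hyperbolic tangent can form a wave whose amplitude falls exponentially with the width of the transfer function.

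**Proposition 1.** Let $\lambda\ge1$ and $T\ge1$, and let $\mathcal B=\{b\in(2\lambda)^{-1}\mathbf Z:\ |b|\le T+22\}$. For every real $\mu$ with $\lambda\le|\mu|\le2\lambda$ there are complex numbers $a_b$, with $\sum|a_b|\le CTe^{2\lambda}$, such that

$$\Big|\sum_{b\in\mathcal B}a_b\tanh\frac{\pi(t-b)}{2(1+y)}-(1+y)\,e^{i\mu t-|\mu|y}\Big|\le CTe^{-\lambda/2},\qquad |t|\le T,\ \ 0\le y\le1. \tag{4}$$

Although the width in Eq. (4) varies with $y$, each term is an ordinary neuron in projective coordinates. Let

$$(u,y)=\frac{(x,z)}{1-z},\qquad t=v\cdot u+py, \tag{5}$$

where $v\in\mathbf R^{d-1}$ and $p\in\mathbf R$. Then

$$\frac{t-b}{1+y}=v\cdot x+pz-b(1-z), \tag{6}$$

which is affine in $X$. Consequently, $O(T\lambda)$ neurons approximate all of the damped waves

$$(1+y)\exp\big(i\mu(v\cdot u+py)-|\mu|y\big),\qquad \lambda\le|\mu|\le2\lambda. \tag{7}$$

Damping at the rate $\lambda$ is paid for with output weights of size about $e^{2\lambda}$.

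## 3. Properties of the Solution Class

Place the origin in $\Omega$. For each $(d-1)$-dimensional face $F$, let $z_F$ be the affine function which vanishes on $F$ and equals one at the origin. Inside $\Omega$, the function $\rho=\min_F z_F$ is comparable to the distance to the boundary. Interior regularity gives the standard estimate

$$\|\rho^{\,i-\alpha}\nabla^if\|_{L^2(\Omega)}\le C_i,\qquad f\in\mathcal U,\quad i\ge\alpha. \tag{8}$$

It implies that a solution is a sum of boundary layers.

**Proposition 2.** For every sufficiently large $j_0$, each $f\in\mathcal U$ can be written on $\Omega$ as

$$f=g_0+\sum_{j>j_0}\sum_F g_{j,F}. \tag{9}$$

All terms are smooth on $\mathbf R^d$ and supported in $2\Omega$. With $h=2^{-j}$, and for all $i\ge0$,

$$\|g_0\|_{H^i}\le C_i2^{ij_0},\qquad \|g_{j,F}\|_{H^i}\le C_ih^{\alpha-i},\qquad g_{j,F}=0\ \text{ for }|z_F|>8h. \tag{10}$$

If $d=2$ and $x$ is the coordinate along $F$, then in addition

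$$g_{j,F}=\partial_xg'+g''+g''',\qquad \|g'\|_{L^2}+\|g''\|_{L^2}\le Ch^{\alpha+1},\qquad \|g'''\|_{L^2}\le Ch^\alpha. \tag{11}$$

These three functions are supported in $2\Omega$, and $g'''$ vanishes farther than $Ch$ from the vertices.

As in [1], the stability of a hidden layer $\Phi=(\varphi_j)$ is measured by its best Riesz bounds,

$$\Lambda_-|a|^2\le\|f_a\|^2_{H^\nu(\Omega)}\le\Lambda_+|a|^2. \tag{12}$$

The ratio $\Lambda_+/\Lambda_-$ is the condition number of the Gram matrix. The quantity to be determined is

$$\varepsilon(n,\kappa)=\inf_\Phi\ \sup_{f\in\mathcal U}\ \inf_a\|f-f_a\|_{H^\nu(\Omega)}, \tag{13}$$

where $\Phi$ ranges over all layers of at most $n$ hyperbolic tangent neurons with $\Lambda_+/\Lambda_-\le\kappa$. No other restriction is placed on $\omega_j$ or $b_j$.

## 4. Approximation Properties of a Fixed Hidden Layer

### 4.1 Upper Estimate: Sparse Directions and Damped Aliases

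Resolving the frequency $M$ throughout $\Omega$ requires about $M^d$ functions. For a boundary layer, one may retain only about one normal frequency in $L$. This creates periodic copies of the layer inside the domain, but the damping in Eq. (7) suppresses them. The same device is used in the numerical inversion of Laplace transforms [12].

**Proposition 3.** There is a constant $C_1$ with the following property. Let $M$ be a sufficiently large power of two, and let $C_1\ln M\le L\le M$. Then there is a layer of at most $CM^d/L$ hyperbolic tangent neurons, with $|\omega_j|+|b_j|\le CM$, such that every $f\in\mathcal U$ has an approximation with

$$\|f-f_a\|_{H^\nu(\Omega)}\le CM^{\nu-\alpha},\qquad \sum_j|a_j|\le e^L. \tag{14}$$

### 4.2 Lower Estimate: Arbitrary Ridge Functions

A ridge function has the form $H(\omega\cdot X)$, with a measurable profile $H$. In this subsection every neuron may have its own profile.

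After a similarity transformation, assume that $\Omega\subset\{z>0\}$ and $\Omega\supset(-5,5)^{d-1}\times(0,5)$. Put $B=(-4,4)^{d-1}\times(0,4)$ and

$$Z_M=\{\zeta\in\mathbf Z^{d-1}:\ 2M\le\zeta_1\le3M,\ \ |\zeta_l|\le M\text{ for }l>1\}.$$

Fix a smooth $\chi\ge0$, supported in $(-\frac12,\frac12)^d$, with $\chi(0)>0$. The boundary modes are defined for $z>0$ by

$$e_\zeta=\sqrt M\,\chi(X)\,e^{i\zeta\cdot x-r(x,\zeta)z},\qquad \zeta\in Z_M, \tag{15}$$

where $r$ is the root with positive real part of $(i\zeta,-r)^TA(x,0)(i\zeta,-r)=0$.

**Proposition 4.** There is a constant $c_1>0$ such that the following holds for large $M$. Let $g_1,\dots,g_n$ be ridge functions bounded by one on $B$, with $n\le M^d$, and write $g_a=\sum a_jg_j$. If $\ln M\le L\le cM$, then at most $CnL/M$ indices $\zeta\in Z_M$ admit a vector $a\in\mathbf C^n$ with

$$\|e_\zeta-g_a\|_{L^2(B)}\le c_1,\qquad |a|\le e^L. \tag{16}$$

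If the bound on $|a|$ is omitted, there are at most $Cn$ such indices.

The proof rests on the operators $\partial_\pm=\partial_z\pm i\partial_{x_1}$. On a ridge function they agree up to a constant of modulus one. On a half-space, for functions of positive frequency in $x_1$, their energies differ by a positive boundary term. Taking a trace shows that the total boundary term over an $n$-dimensional space must be small. A one-dimensional antecedent is the Müntz–Legendre formula for the endpoint size of exponential sums [13].

**Proposition 5.** For every large $M$ there is a finite list of elements of $\mathcal U$ with the following property. Let $\varphi_1,\dots,\varphi_n$ be any ridge functions bounded by one on $\Omega$. If $\ln M\le L\le cM$ and $n\le cM^d/L$, then at least a quarter of the listed functions satisfy

$$\Big\|f-\sum_j a_j\varphi_j\Big\|_{H^\nu(\Omega)}\ge cM^{\nu-\alpha}\qquad\text{whenever }|a|\le e^L. \tag{17}$$

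If $n\le cM^{d-1}$, the same conclusion holds with no restriction on $a$.

## 5. Convergence of the Network Approximation

Propositions 3 and 5 place the threshold at the same point, $nL\asymp M^d$. It remains to pass between output weights and condition numbers. In one direction this follows from Eq. (12). In the other, redundant neurons are removed by a maximal volume selection, as in rank-revealing factorizations [14].

**Theorem.** Under the assumptions accompanying Eq. (2), there are constants $C_0,c,C$ such that, for all $n\ge2$ and $\kappa\ge n^{C_0}$,

$$c\ \le\ \frac{\varepsilon(n,\kappa)}{(n\ln\kappa)^{-(\alpha-\nu)/d}+n^{-(\alpha-\nu)/(d-1)}}\ \le\ C. \tag{18}$$

Three consequences may be noted: 1) As long as $\ln\kappa\le n^{1/(d-1)}$, the order of the error depends only on the product $n\ln\kappa$. 2) The order $n^{-(\alpha-\nu)/(d-1)}$ is attained exactly when $\ln\kappa$ is at least of order $n^{1/(d-1)}$. 3) Every intermediate rate has a definite price. If $\ln\kappa=n^\sigma$ with $0<\sigma\le1/(d-1)$, the exponent is $(1+\sigma)(\alpha-\nu)/d$.

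The estimates of [1, 6, 7] leave open whether a better placement of neurons would remove the ill-conditioning without loss of accuracy. Eq. (18) optimizes over all placements in one hidden layer, and it gives the loss on the class $\mathcal U$. Unlike the lower bound of [11], Proposition 5 does not require the individual ridge functions to satisfy the equation.

## 6. Examples of the Network Approximation

Consider first steady conduction in an inhomogeneous three-dimensional body, with $\alpha=2$ and $\nu=1$. The theorem gives the following orders in the energy norm.

| Permitted $\ln\kappa$ | Order of the best worst-case error |
|---|---|
| $C_0\ln n$ | $(n\ln n)^{-1/3}$ |
| $n^{1/4}$ | $n^{-5/12}$ |
| $n^{1/2}$ or more | $n^{-1/2}$ |

Next, an ill-conditioned system may be solved with regularization. The attainable accuracy is then governed by the error together with the size of the coefficients [15], that is, by

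$$\inf_a\big(\|f-f_a\|_{H^\nu(\Omega)}+e^{-L}|a|\big). \tag{19}$$

For $L\ge C_0\ln n$, the best worst-case value of Eq. (19) has the order of Eq. (3), with $L$ in place of $\ln\kappa$. Indeed, Proposition 3 can be applied with the parameter $\min(L/2,\,cn^{1/(d-1)})$, which makes the penalty negligible. Conversely, a value below one forces $|a|\le e^L$, so Proposition 5 applies. Regularization therefore obeys the same law.

Finally, let the ridge functions in Proposition 5 be random, with any distribution independent of the target. Averaging over the finite list shows that some fixed $f\in\mathcal U$ satisfies Eq. (17) with probability at least $1/4$.

## 7. Conclusions

For second-order elliptic equations on convex polytopes, the conflict between accuracy and stability of a fixed hyperbolic tangent layer has an exact form. For $C\ln M\le\ln\kappa\le M$, resolving the frequency $M$ requires, and is achieved with, a number of neurons of order $M^d/\ln\kappa$. Large output weights supply damping away from the boundary, and this damping replaces neurons. No choice of bounded transfer functions provides a better exchange between neurons and output weights.

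The lower estimate does not apply to the local bases with two hidden layers constructed in [1], since these are not ridge functions. The present results also do not determine the corresponding law for curved boundaries, for condition numbers below $n^{C_0}$, or for hidden parameters adapted to the target.

## Appendix A

**Proof of Proposition 1.** By conjugation, assume that $\mu>0$. Put $s=1+y$ and $R=T+11$. Let $W$ be the convolution of the indicator of $[-R,R]$ with the probability density proportional to $e^{-\lambda b^2/40}$. This function is entire. For real $\eta$ and $|t|\le T$,

$$\int|W(b+i\eta)|\,db\le2Re^{\lambda\eta^2/40},\qquad |1-W(t+i\eta)|\le2e^{\lambda(\eta^2-121)/40}. \tag{20}$$

Also, $0\le W(b)\le e^{-\lambda(|b|-R)^2/40}$ for real $|b|\ge R$. Define

$$I(\xi)=\int W(b)\,e^{i\xi b}\tanh\frac{\pi(t-b)}{2s}\,db .$$

To evaluate $I(\mu)$, move the contour to $\operatorname{Im}b=2s$, where the hyperbolic tangent is again bounded by one. The only pole crossed is $b=t+is$, at which the hyperbolic tangent factor has residue $-2s/\pi$. Hence

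$$\tfrac i4e^{\mu}I(\mu)=s\,W(t+is)\,e^{i\mu t-\mu y}+O(Re^{0.4\lambda-\mu})=s\,e^{i\mu t-\mu y}+O(Te^{-\lambda/2}). \tag{21}$$

Set $a_b=\frac{i}{8\lambda}e^\mu W(b)e^{i\mu b}$. By Poisson summation, the sum in Eq. (4), extended to all $b\in(2\lambda)^{-1}\mathbf Z$, equals $\frac i4e^\mu\sum_kI(\mu+4\pi\lambda k)$.

For $k\ne0$ one has $|\mu+4\pi\lambda k|\ge10\lambda|k|$. Moving the contour to $\operatorname{Im}b=\frac12\operatorname{sign}k$ crosses no pole and gives $|I(\mu+4\pi\lambda k)|\le CRe^{\lambda/160-5\lambda|k|}$. These terms contribute $O(Te^{-\lambda})$. So do the terms with $|b|>R+11$, by the decay of $W$. The bound on $\sum|a_b|$ follows from $0\le W\le1$. □

**Proof of Eq. (8).** A derivative $g$ of $f$ of order $i$ satisfies $\operatorname{div}(A\nabla g)=\operatorname{div}G$, where $G$ involves derivatives of $f$ of order at most $i$. Let $V$ be a ball of radius $s$ whose double $2V$ lies in $\Omega$. Caccioppoli's inequality gives

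$$\|\nabla^{i+1}f\|_{L^2(V)}\le C_i\big(s^{-1}\|\nabla^if\|_{L^2(2V)}+\|f\|_{H^i(2V)}\big).$$

Multiply by $s^{i+1-\alpha}$ and sum the squares over a Whitney covering. The claim follows by induction, starting from $i=\alpha$. □

**Proof of Proposition 2.** Let $\theta$ be smooth, equal to zero on $(-\infty,1]$ and to one on $[2,\infty)$. For small $h=2^{-j}$ define

$$\chi_j=\prod_F\theta(z_F/h),\qquad \tilde\chi_j=\prod_F\theta(2+2z_F/h),$$

$$R_hf(X)=\sum_{i=1}^{\alpha+1}(-1)^{i-1}\binom{\alpha+1}{i}f(e^{-ih}X),\qquad f_j=\chi_jf+(1-\chi_j)R_hf .$$

The cutoff $\tilde\chi_j$ equals one on $\Omega$ and vanishes for $\rho\le-h/2$. Since $\rho(e^{-t}X)=1-e^{-t}(1-\rho(X))$, one has

$$\rho(e^{-th}X)\ge h/4\quad\text{if }\ \rho(X)\ge-h/2,\ t\ge1,\quad\text{or if }\ \rho(X)\ge h,\ t\ge0. \tag{22}$$

Thus $f_j$ is smooth on the support of $\tilde\chi_j$, and it equals $f$ where $\rho\ge2h$. Moreover,

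$$f_j-f_{j-1}=(\chi_j-\chi_{j-1})(f-R_{2h}f)+(1-\chi_j)(R_hf-R_{2h}f), \tag{23}$$

which vanishes for $\rho\ge4h$.

Order the faces and put $\psi_F=(1-\theta(z_F/4h))\prod_{F'<F}\theta(z_{F'}/4h)$. These functions sum to one where $\rho\le4h$. Eq. (9) therefore holds with

$$g_0=\tilde\chi_{j_0}f_{j_0},\qquad g_{j,F}=\psi_F\tilde\chi_j(f_j-f_{j-1}).$$

Both differences of $f$ in Eq. (23) are functionals of $t\mapsto f(e^{-th}X)$ which annihilate polynomials of degree $\alpha$. The second involves only $t\ge1$. With $D=X\cdot\nabla$, Taylor's formula gives

$$g_{j,F}(X)=h^{\alpha+1}\int_0^{2\alpha+2}\mathcal K(t,X)\,(D^{\alpha+1}f)(e^{-th}X)\,dt. \tag{24}$$

Here $|\nabla_X^i\mathcal K|\le C_ih^{-i}$, and Eq. (22) applies on the support of $\mathcal K$. Eq. (8) now yields Eq. (10).

Let $d=2$. The differential equation expresses the second normal derivative through $\partial_x\nabla f$ and $\nabla f$. Hence $D^{\alpha+1}f=\partial_xG+G'$, where $G$ and $G'$ involve derivatives of order at most $\alpha$ and are bounded in $L^2(\Omega)$. Substitute this into Eq. (24) and move $\partial_x$ outside the integral. This gives Eq. (11), with $g'''$ the term containing $\partial_x\mathcal K$.

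The kernel depends on $X$ only through the numbers $z_{F'}/h$, and it is independent of each of them once that number exceeds 8. Also $\partial_xz_F=0$. Thus $\partial_x\mathcal K$ vanishes except within $Ch$ of two edges, that is, within $Ch$ of a vertex. □

**Proof of Proposition 3.** Write $M=2^J$. Apply Proposition 2 with $C_1\ln M\le2^{j_0}<2C_1\ln M$. The terms with $j>J$ have total $H^\nu$ norm $O(M^{\nu-\alpha})$ and are discarded. The exponents in the bounds $M^C$ below do not depend on $C_1$.

Fix a face $F$ and a level $j_0<j\le J$, and put

$$h=2^{-j},\quad \ell=J-j,\quad N=2^{\ell/4}/h,\quad \lambda=\min(L/4,\,1/h),\quad \tau=C_2(\ell+1), \tag{25}$$

where $C_2$ is large. Note that $M^{1/4}\le N\le M$ and $\frac14C_1\ln M\le\lambda\le N$.

Call an error *admissible* if its $H^\nu$ norm is at most $C2^{-(\alpha+1)\ell}h^{\alpha-\nu}$. Such an error is at most $C2^{-\ell}M^{\nu-\alpha}$, so admissible errors may be summed over $j$ and $F$. Any error of order $M^{-\alpha-1}$ is admissible.

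By a similarity, arrange that $F\subset\{z=0\}$ and $\Omega\subset\{z>0\}$, and that $2\Omega$ is carried into $[-\frac14,\frac14]^d$. Eq. (5) maps $\Omega$ into $B_0=[-\frac13,\frac13]^{d-1}\times[0,\frac13]$ and changes Sobolev norms by bounded factors. The function $\gamma(u,y)=g_{j,F}/(1+y)$ is supported in $|y|\le Ch$ and satisfies $\|\gamma\|_{H^i}\le C_ih^{\alpha-i}$.

*1) Tangential expansion.* On $[-\pi/2,\pi/2]^{d-1}$ expand

$$\gamma=\sum_{\zeta\in(2\mathbf Z+1)^{d-1}}\gamma_\zeta(y)\,e^{i\zeta\cdot u}.$$

Let $q=\nu+4(\alpha+1)$. Discarding $|\zeta|_\infty>N$ costs $CN^{\nu-q}h^{\alpha-q}$, which is admissible.

If $d=2$, discard also the frequencies $|\zeta|\le Q_0=2^{-4(\alpha+1)\ell}/h$. There are none unless $Q_0\ge1$. Since $\partial_x=(1+y)\partial_u$, Eq. (11) bounds the $L^2$ norm of this part by

$$C\big(Q_0h+h+(Q_0h)^{1/2}\big)h^\alpha .$$

The last term follows from the Cauchy–Schwarz inequality, because each section $y=\text{const}$ of the support of $g'''$ has length $O(h)$. Interpolation with the $H^{2\nu}$ bound gives the $H^\nu$ error $C(Q_0h)^{1/4}h^{\alpha-\nu}$, which is admissible.

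*2) Damped periodization.* For each remaining $\zeta$, choose an index $i$ and a power of two $Q$ with $Q\le|\zeta_i|=|\zeta|_\infty<2Q$. Put

$$\mu=\lambda\zeta_i/Q,\qquad P=\tau/|\mu|,$$

and let $\Gamma_\zeta$ be the $P$-periodization of $e^{|\mu|y}\gamma_\zeta(y)$. Since $P\ge C_2h/2$, the translates have disjoint supports, and those to the left vanish for $y\ge0$. Therefore

$$e^{-|\mu|y}\Gamma_\zeta(y)=\gamma_\zeta(y)+\sum_{k\ge1}e^{-k\tau}\gamma_\zeta(y-kP),\qquad y\ge0. \tag{26}$$

By Parseval's identity in $u$, the terms with $k\ge1$ have total $H^\nu$ norm at most $Ce^{-\tau}h^{\alpha-\nu}$. This is admissible.

Truncate the Fourier series of $\Gamma_\zeta$ to frequencies of modulus at most $N$, and call the remainder $\Gamma'_\zeta$. The damping decreases by the factor $e^{-\tau}$ in each period, and $|\mu|\le2N$. Thus, for $m\le\nu$,

$$\big\|\partial_y^m(e^{-|\mu|y}\Gamma'_\zeta)\big\|_{L^2(0,\infty)}\le CN^{m-q}\big\|\partial_y^q(e^{|\mu|y}\gamma_\zeta)\big\|_{L^2(\mathbf R)} .$$

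Since $|\mu|\le2/h$, the squares of the last norms sum over $\zeta$ to at most $Ch^{2(\alpha-q)}$. Each tangential derivative costs a factor $CN$. The truncation error is therefore $CN^{\nu-q}h^{\alpha-q}$, which is admissible.

*3) Common directions.* If $d\ge3$, treat each coordinate $l\ne i$ as follows. Multiply $e^{i\zeta_lu_l}$ by a fixed smooth cutoff, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Expand the product in a Fourier series of period $2\pi Q/|\zeta_i|\in(\pi,2\pi]$. Its frequencies are $\mu k/\lambda$ with $k\in\mathbf Z$. Retain those with $|k|\le2Q+\sqrt N$. The others lie at distance at least $\sqrt N\ge M^{1/8}$ from $\zeta_l$, so the $C^\nu$ error decays faster than every power of $M$.

It follows that, up to an admissible error, $g_{j,F}$ is a combination of at most $M^C$ waves of the form (7), with coefficients at most $M^C$. Their parameters satisfy

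$$v_i=\frac Q\lambda,\qquad v_l\in\frac1\lambda\mathbf Z,\quad |v_l|\le\frac{2Q+\sqrt N}{\lambda}\ \ (l\ne i),\qquad p\in\frac{2\pi}\tau\mathbf Z,\quad |p|\le\frac N\lambda. \tag{27}$$

This set of pairs $(v,p)$ does not depend on $f$.

*4) Assembly.* Apply Proposition 1 to each pair, with $T=CN/\lambda$. This takes $CN$ neurons, which serve all values of $\mu$. The error for one wave is at most $M^Ce^{-\lambda/2}$ in $C^0(B_0)$ and at most $M^Ce^{2\lambda}$ in $C^{10\nu}(B_0)$. The interpolation inequality

$$\|E\|_{C^\nu}\le C\|E\|_{C^0}^{9/10}\|E\|_{C^{10\nu}}^{1/10}$$

bounds it by $M^Ce^{-\lambda/4}$ in $C^\nu(B_0)$. For large $C_1$ the total error is admissible. The output weights sum in modulus to at most $M^Ce^{L/2}$, and the hidden parameters are $O(M)$.

*5) Number of neurons.* There are $O(\tau N/\lambda)$ values of $p$. For $d\ge3$, the number of vectors $v$ is at most $C\sum_{Q\le N}(Q+\sqrt N)^{d-2}\le CN^{d-2}$. For $d=2$ it is the number of remaining values of $Q$, which is $O(\ell+1)$. Since $N=2^{-3\ell/4}M$ and $1/\lambda\le5\cdot2^\ell/L$, all levels together use at most

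$$C\sum_\ell(\ell+1)^2\frac{N^d}{\lambda}\le C\frac{M^d}L\sum_{\ell\ge0}(\ell+1)^2\,2^{\ell(1-3d/4)}\le C\frac{M^d}{L} \tag{28}$$

neurons.

*6) The smooth term.* Expand $g_0$ in a Fourier series on a cube containing its support, and retain the frequencies $|\xi|\le M^{1/(2d)}$. By Eq. (10), the error decays faster than every power of $M$. Form each $e^{i\xi\cdot X}$ by Proposition 1, with $y=0$, $\mu=\lambda=\frac14C_1\ln M$ and $t=\xi\cdot X/\lambda$, and estimate the derivatives as in step 4. This takes at most $CM^{(d+1)/(2d)}\le CM^d/L$ neurons.

Finally, take real parts of the output weights. For large $C_1$ their moduli sum to at most $M^Ce^{L/2}\le e^L$. □

**Proof of Proposition 4.** By ellipticity, $\operatorname{Re}r\ge cM$, while $r$ and its $x$-derivatives are $O(M)$ on the support of $\chi$. Consequently $c\le\|e_\zeta\|_{L^2(B)}\le C$, and integration by parts in $x$ gives

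$$|\langle e_\zeta,e_{\zeta'}\rangle|\le C(1+|\zeta-\zeta'|)^{-d}.$$

The Gram matrix of the modes is therefore bounded. Hence the squared norms of their projections onto an $n$-dimensional space sum to at most $Cn$. For small $c_1$ this proves the last assertion.

For the first assertion, set each profile equal to zero outside the values needed on $B$. Then $|g_j|\le1$ everywhere. Unmarked norms and inner products below are those of $L^2(\{z>0\})$.

Let $k=\lceil C_3L\rceil$, where $C_3$ is so large that each quantity $M^Ce^{-ck}$ occurring below is less than $e^{-3L}$. Then take the constant in the hypothesis $L\le cM$ small enough that $\delta=k/M$ is small.

*1) A window and a filter.* Both are built by the classical device of repeated convolution [16, Ch. 1].

Let $Y$ be the probability density proportional to $(\sin t/t)^{2k}$. Put $w_0=Y*1_{[-1,1]}$ and $w(X)=\prod_{i=1}^dw_0(X_i)$. Then $0\le w\le1$, and $w\ge c$ on $[-\frac12,\frac12]^d$. The spectrum of $w$ lies in $[-2k,2k]^d$, so $|\nabla w|\le Ck$. Furthermore,

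$$|\nabla w|\le Ckw+w_1,\qquad \|w_1\|_{L^2(\mathbf R^d)}+\|w\|_{L^2(\mathbf R^d\setminus(-2,2)^d)}\le Ce^{-ck}. \tag{29}$$

To see this, note that $Y(t)\le Ce^{-ck}t^{-2}$ for $|t|\ge1$, and that $w_0'(t)=Y(t+1)-Y(t-1)$. On $[-2,2]$ one has $|(\ln Y)'|\le Ck$. Hence, for $0\le t\le2$,

$$w_0(t)\ge\int_{t-1}^{t-1+1/k}Y\ \ge\ cY(t-1)/k .$$

These facts and the evenness of $w_0$ give Eq. (29).

Let $m$ be the indicator of $[5M/4,15M/4]$, convolved $k$ times with the uniform density on $[-M/(4k),M/(4k)]$. Then $0\le m\le1$, the support of $m$ lies in $[M,4M]$, and $m=1$ on $[3M/2,7M/2]$. The convolution kernel $K$ with this symbol satisfies

$$\int K=0,\qquad |K(t)|\le M\min\big(1,(4\delta/|t|)^k\big). \tag{30}$$

With convolution acting in $x_1$, define

$$Sa=w\,(K*g_a),\qquad \|a\|_*^2=\|Sa\|^2+e^{-2L}|a|^2. \tag{31}$$

This is a Hilbert norm on $\mathbf C^n$.

*2) A boundary identity.* Let a hat denote the unitary Fourier transform in $x_1$. Let $\Pi$ be the orthogonal projection onto the functions whose transforms vanish for $\xi\le0$ and depend on $z$ only through the factor $e^{-\xi z}$.

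Suppose that $V$, $\partial_{x_1}V$ and $\partial_zV$ are square integrable, and that $\hat V=0$ for $\xi<M/2$. The operators $\partial_\pm$ become $\partial_z\mp\xi$, and

$$\int_0^\infty|\partial_z\hat V\mp\xi\hat V|^2dz=\int_0^\infty\big(|\partial_z\hat V|^2+\xi^2|\hat V|^2\big)dz\ \pm\ \xi\,|\hat V|^2_{z=0},$$

$$\int_0^\infty(\partial_z\hat V-\xi\hat V)\sqrt{2\xi}\,e^{-\xi z}dz=-\sqrt{2\xi}\,\hat V|_{z=0}.$$

Integration in the remaining variables gives

$$\|\partial_-V\|^2=\|\partial_+V\|^2-\|\Pi\partial_+V\|^2,\qquad \|V\|\le\frac2M\|\partial_+V\|. \tag{32}$$

*3) The trace estimate.* Write $g_j=H_j'(\omega_j\cdot X)$, where $H_j$ has Lipschitz constant at most one. If $\omega_{j,1}\ne0$, put

$$U_j=\frac{K*\big(H_j(\omega_j\cdot X)\big)}{\omega_{j,d}+i\omega_{j,1}},\qquad \beta_j=\frac{\omega_{j,d}-i\omega_{j,1}}{\omega_{j,d}+i\omega_{j,1}} .$$

Otherwise $K*g_j=0$, and one puts $U_j=0$ and $\beta_j=1$. In both cases

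$$\partial_+U_j=K*g_j,\qquad \partial_-U_j=\beta_j\,K*g_j,\qquad |\beta_j|=1. \tag{33}$$

By Eq. (30), $|U_j|\le\int|tK(t)|\,dt\le CM$. The spectrum of $U_j$ in $x_1$ lies in $[M,4M]$. Therefore Eq. (32) applies to $V=wU_a$, where $U_a=\sum a_jU_j$.

Write $\beta a=(\beta_ja_j)_j$. Then

$$\partial_+V=Sa+(\partial_+w)U_a,\qquad \partial_-V=S(\beta a)+(\partial_-w)U_a .$$

By Eqs. (29) and (32),

$$\|(\partial_\pm w)U_a\|\le Ck\|V\|+M^Ce^{-ck}|a|\le C\delta\|\partial_+V\|+\delta e^{-L}|a| .$$

Since $\delta$ is small, it follows that $\|\partial_+V\|\le C\|a\|_*$. Both terms $(\partial_\pm w)U_a$ thus have norm at most $C\delta\|a\|_*$. Substituting into Eq. (32), and using $|\beta a|=|a|$, one obtains

$$\|\beta a\|_*^2\le(1+C\delta)\|a\|_*^2-\|\Pi Sa\|^2. \tag{34}$$

Sum Eq. (34) over an orthonormal basis of $(\mathbf C^n,\|\cdot\|_*)$. The left side becomes the squared Hilbert–Schmidt norm of $a\mapsto\beta a$. By Schur's inequality this is at least the sum of the squared moduli of the eigenvalues, which is $n$. Hence

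$$\|\Pi S\|_{HS}^2\le C\delta n\le CnL/M. \tag{35}$$

*4) Counting the modes.* Let $\phi$ be the inverse Fourier transform of a nonzero, even, nonnegative smooth function supported in $(-\frac12,\frac12)$. It is entire and positive on $[-1,1]$. Put

$$\psi_\zeta=\sqrt M\,e^{i\zeta\cdot x-\zeta_1z}\,\phi(x_1+iz)\prod_{l=2}^{d-1}\phi(x_l).$$

These functions belong to the range of $\Pi$ and have bounded norms. They are orthogonal, since their spectra in $x$ are disjoint. The $x_1$-spectrum of $w\psi_\zeta$ lies where $m=1$, so

$$\langle\Pi Sa,\psi_\zeta\rangle=\langle g_a,w\psi_\zeta\rangle .$$

Integration in $z$ gives

$$\langle e_\zeta,w\psi_\zeta\rangle=\int(\chi w)(x,0)\prod_{l=1}^{d-1}\phi(x_l)\,\frac{M}{r(x,\zeta)+\zeta_1}\,dx+O(\delta).$$

The real part of this expression exceeds a positive constant independent of $k$ and $M$.

Now let $a$ satisfy Eq. (16). Since $|g_a|\le\sqrt n\,e^L$ everywhere, Eq. (29) gives $\|w(g_a-e_\zeta)\|\le c_1+e^{-L}$. If $c_1$ is small and $M$ is large, it follows that $|\langle\Pi Sa,\psi_\zeta\rangle|\ge c$.

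Also $\|a\|_*\le C$. Indeed, the part of $g_a$ in $B$ has bounded $L^2$ norm, and $|m|,|w|\le1$. After convolution with $K$, the remaining part is $O(M^Ce^{L-ck})$ on the half-space portion of $(-2,2)^d$, by Eq. (30). Elsewhere it is $O(M^Ce^L)$, and there Eq. (29) applies.

Consequently $\|(\Pi S)^*\psi_\zeta\|_*\ge c$ for every such $\zeta$. By orthogonality, the squares of these norms sum to at most $C\|\Pi S\|^2_{HS}$. Eq. (35) completes the proof. □

**Proof of Proposition 5.** Write $\mathcal L=\operatorname{div}(A\nabla\,\cdot\,)$. The choice of $r$ cancels the leading term of $\mathcal Le_\zeta$ at $z=0$, and factors $Mz$ are absorbed by the exponential. Thus

$$\|e_\zeta\|_{H^i(\Omega)}\le C_iM^i,\qquad \|\mathcal Le_\zeta\|_{H^i(\Omega)}\le C_iM^{i+1}.$$

Extend $\mathcal Le_\zeta$ by Stein's operator, which is bounded from $H^i(\Omega)$ to $H^i(\mathbf R^d)$ for every $i\ge0$ [17, Ch. VI]. On a ball containing $\overline\Omega$, solve for $v_\zeta$ with this right side and zero boundary values. The solution operator is bounded from $H^i$ to $H^{i+2}$ [18, Theorem 8.13]. Hence

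$$\|v_\zeta\|_{H^2}\le CM,\qquad \|v_\zeta\|_{H^\alpha}\le CM^{\alpha-1}.$$

The function $f_\zeta=e_\zeta-v_\zeta$ solves the equation in $\Omega$, and $\|f_\zeta\|_{H^\alpha}\le C_4M^\alpha$. The list consists of the real and imaginary parts of $f_\zeta/(C_4M^\alpha)$, for $\zeta\in Z_M$.

Suppose that both entries belonging to $\zeta$ are approximated within $c_2M^{\nu-\alpha}$ with $|a|\le e^L$. Then $f_\zeta$ is approximated in $H^\nu$ within $Cc_2M^\nu$, with complex weights of norm at most $CM^\alpha e^L$.

Let $\Delta$ be the forward difference in $x_1$ with step $1/M$, and apply $\Delta^{\nu+2}$. In $L^2(B)$ the error becomes $O(c_2)$, while

$$\Delta^{\nu+2}v_\zeta=O(1/M),\qquad \Delta^{\nu+2}e_\zeta=(e^{i\zeta_1/M}-1)^{\nu+2}e_\zeta+O(1/M).$$

Here $|e^{i\zeta_1/M}-1|\ge1$. The functions $g_j=2^{-\nu-2}\Delta^{\nu+2}\varphi_j$ are ridge functions bounded by one on $B$. For small $c_2$ and large $M$, Eq. (16) therefore holds with $CL$ in place of $L$.

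By Proposition 4, there are at most $CnL/M$ such indices, or at most $Cn$ if the weights are unrestricted. Since $|Z_M|\ge cM^{d-1}$, under either hypothesis they form at most half of $Z_M$. Each of the other indices contributes an entry satisfying Eq. (17). □

**Proof of the Theorem.** For the upper estimate, $n$ may be assumed large, since the error never exceeds one. Put $L=\min(\frac15\ln\kappa,\ cn^{1/(d-1)})$. Let $M$ be the largest power of two for which the bound $CM^d/L$ of Proposition 3 is at most $n$. Then $M\asymp(nL)^{1/d}$. If $c$ is small and $C_0$ is large, then $C_1\ln M\le L\le M$.

Let $\eta=e^{-2L}$. Among the subsets $\Phi$ of the layer in Proposition 3, choose one maximizing $\eta^{-2|\Phi|}\det G_\Phi$, where $G_\Phi$ is the Gram matrix in $H^\nu(\Omega)$. Adding a neuron multiplies the determinant by its squared distance from the span.

Every omitted neuron therefore lies within $\eta$ of the span of $\Phi$. The error in Eq. (14) increases by at most $\eta e^L\le M^{-\alpha}$.

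Likewise, every retained neuron lies at distance at least $\eta$ from the span of the others. Hence

$$\Lambda_-^{-1}\le\operatorname{tr}G_\Phi^{-1}\le CM^d\eta^{-2},\qquad \Lambda_+\le\operatorname{tr}G_\Phi\le CM^{d+2\nu}.$$

For large $C_1$ the condition number is at most $e^{5L}\le\kappa$. This proves the upper estimate.

For the lower estimate, let $\Phi$ be any layer admitted in Eq. (13). An affine function has at least half of its maximal modulus on a fixed fraction of $\Omega$, as is seen by contracting $\Omega$ by the factor $\frac14$ toward a point of maximum. Since $\tanh(t/2)\ge\frac12\tanh t$ for $t\ge0$,

$$\sup_\Omega|\varphi_j|\le C\|\varphi_j\|_{L^2(\Omega)}\le C\Lambda_+^{1/2}.$$

The best approximation of $f\in\mathcal U$ has $H^\nu$ norm at most one, so its weights satisfy $|a|\le\Lambda_-^{-1/2}$. After the neurons are normalized to have supremum one, the weights have norm at most $C\sqrt\kappa\le e^L$, where $L=C_5\ln\kappa$.

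The second assertion of Proposition 5, with $M=C_6n^{1/(d-1)}$ and $C_6$ large, bounds the error below by $cn^{-(\alpha-\nu)/(d-1)}$. If $L>n^{1/(d-1)}$, this already proves the lower estimate in Eq. (18).

Otherwise take $M=C_6(nL)^{1/d}$. Then $L\le M/C_6$ and $n=C_6^{-d}M^d/L$. Also $L\ge\ln M$, provided that $C_5$ is chosen large after $C_6$. The first assertion of Proposition 5 then bounds the error below by $c(n\ln\kappa)^{-(\alpha-\nu)/d}$. □
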